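\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}
\newtheorem{defi}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Lip}{Lip}
\def\R{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\BB{\mathbb{B}}
\def\id{\mathrm{id}}\def\SL{\mathcal{S}_\Lambda}\def\eps{\epsilon}

\begin{document}

\begin{center}
{\Large\bf Conditional Wasserstein Barycenters: Saturation of Fr\'echet Regression and Optimal Rates for Potential Flows}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Fr\'echet regression estimates a conditional Wasserstein barycenter by a barycenter of the responses with signed weights. We show that this principle is not rate optimal for distributions on $\R^d$, $d\ge2$, when the weights have bounded absolute sum. The predictors lie in $\R^q$. The responses are fully observed images of the conditional barycenter under random optimal transport maps with mean identity. Even if the conditional barycenter maps lines to geodesics, all weights computed from the predictors have worst-case squared error of order at least $n^{-2r/(2r+q)}$, where $r=1+\alpha$ and $\alpha$ is the H\"older smoothness of the response densities. For bounded densities this is the rate of the local constant estimate. Weights that use the responses remain polynomially slower than $n^{-1}$ when $qd>4$. For noninteger $\alpha$, local polynomial weights attain the exponent $r$ if the densities are positive on a smooth domain, the model is smooth, and the errors are small and independent of the predictors.

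The loss is due to the method. Suppose that the error maps have bounded displacement and strongly convex potentials, and that the conditional barycenter is carried by a Lipschitz gradient velocity field with trajectories of smoothness $s$. Then local least squares over such flows attains the minimax rate $n^{-2s/(2s+q)}$ for every $s\ge1$ and every $d$, with no density or admissibility assumption. In a linear model it attains $n^{-1}$, also for extrapolation. We do not provide an efficient algorithm for this estimate.\\

\noindent KEY WORDS: Optimal Transport, Fr\'echet Mean, Signed Barycenter, Local Polynomial Regression, Minimax Rate, Extrapolation.
\end{abstract}

\section{Introduction}

Let $\mathcal W_2$ be the space of probability measures on $\R^d$ with finite second moment, with the Wasserstein distance
\[
W_2^2(\mu,\nu)=\inf\{E|Y-Y'|^2:\ Y\sim\mu,\ Y'\sim\nu\}.
\]
Means in this space are barycenters \citep{agueh}. For a random pair $(X,\nu)\in\R^q\times\mathcal W_2$, the role of the regression function is taken by the conditional barycenter
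\[
\mu_x=\argmin_{\mu\in\mathcal W_2}\EE(W_2^2(\mu,\nu)\mid X=x).
\]
Given independent copies $(X_i,\nu_i)$, $i=1,\dots,n$, Fr\'echet regression \citep{pm} estimates it by
\begin{equation}\label{wb}
\hat\mu_w\in\argmin_{\mu\in\mathcal W_2}\sum_{i=1}^n w_iW_2^2(\mu,\nu_i),
\end{equation}
where the $w_i$ are the weights of a linear smoother for real responses. Some weights are usually negative. Minimizers exist \citep{tvs}, and their uniqueness and duality theory are studied in \citet{jz} and \citet{gnt}.

For $d=1$, (\ref{wb}) is a projection of a weighted average of quantile functions, so it inherits the accuracy of the smoother. \citet{fm} developed the method for $d\ge2$. They showed that the weights of linear regression recover a geodesic from data without noise, and used them to extrapolate. They proved the squared rate $n^{-1}$ for the global estimate around its population version, and $n^{-4/5}$ for the local linear estimate when $q=1$. Both rates assume admissible deformations \citep{boissard}, under which optimal maps compose to optimal maps and the geometry is flat. The second also assumes that the density of $X$ given $\nu$ is smooth, which does not follow from smoothness of $x\mapsto\mu_x$.

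Rates for local polynomial weights were obtained by \citet{schotz22} under similar density conditions and an entropy condition. Other work treats Gaussian responses \citep{xl} or Gaussian copulas \citep{pg}. \citet{schotz26} removes the density and entropy conditions for local constant weights under an upper curvature bound, which $\mathcal W_2$ lacks when $d\ge2$. Without predictors, \citet{lprs} obtain the rate $n^{-1}$ for sufficiently regular transport maps. \citet{splines} study smooth interpolation of measures and ask for a statistical theory when the measures are observed with noise.

We address two questions for multivariate distributions without admissibility. Can a smooth conditional barycenter be estimated as accurately as a smooth real function, and does (\ref{wb}) do so? In the deformation model of Section 2 the first answer is yes and the second is no. The table gives the best worst-case squared error at a point for $d\ge2$. Weights are functions of the predictors with bounded absolute sum.

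\begin{center}
\begin{tabular}{|l|c|c|}\hline
Conditional barycenter & Estimates (\ref{wb}) & All estimates\\ \hline
Linear model, bounded speed & $n^{-2/(2+q)}$ & $n^{-1}$\\
Potential flow of order $s>1$, bounded speed & $n^{-2/(2+q)}$ & $n^{-2s/(2s+q)}$\\
Flow of order $s$, $C^\alpha$ densities & $n^{-2r/(2r+q)}$, $r=\min(s,1+\alpha)$ & $n^{-2s/(2s+q)}$\\ \hline
\end{tabular}
\end{center}

\noindent The last row assumes that $\alpha$ is not an integer, and that the densities, the flow and the errors meet the conditions of Theorem \ref{t3}. Thus Fr\'echet regression can use smoothness in the predictor beyond first order only to the extent that the response densities are smooth. Its worst-case rate is subject to the curse of dimensionality in $q$ even in a linear model.

The reason is that optimal maps do not compose to optimal maps; see \citet{ag} for this holonomy. The regression map followed by an error map contains a random rotation through an angle of order $|x|$. Averaging over a window of width $h$ then erases a ripple of wavelength smaller than $h$ in the density, whatever moment conditions the weights satisfy. To avoid the loss we fit the motion together with the measure. In place of admissibility we use the fact that an optimal coupling stays nearly optimal when its two marginals follow Lipschitz gradient velocity fields.

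Section 2 introduces the models. Section 3 gives lower and upper bounds for (\ref{wb}), and Section 4 treats the flow estimate. All proofs are in Section 5.

\section{Global and Local Models for Conditional Barycenters}

We estimate at $x=0$, which may be a boundary point of the design. The symbols $\EE,\PP$ refer to the data. The symbol $E$ and the norm $\|Y\|=(E|Y|^2)^{1/2}$ refer to auxiliary random vectors that realize measures. The design and the errors satisfy the following conditions.

\medskip
\noindent (DE) $|X|\le1$, and $X$ has a bounded density, which is bounded away from zero on a nonempty open convex set whose closure contains $0$.

\medskip
\noindent (ER) $\nu=T_\#\mu_X$ with $T=\nabla\phi$, where $\phi$ is a random, continuously differentiable, $\kappa$-strongly convex function on $\R^d$. For all $y$, $|T(y)-y|\le\sigma$ and $\EE(T(y)\mid X)=y$. Here $0<\kappa\le1$ and $\sigma>0$.

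\medskip
Under (ER), $\mu_x$ is the unique conditional barycenter, by (\ref{var}) below. Strong convexity allows the geodesic from $\mu_X$ to $\nu$ to be extended beyond $\nu$ \citep{acl}. The global model is the analogue of linear regression.

\medskip
\noindent (LM) For $|x|\le1$, $\mu_x=(\id+V_x)_\#\mu_0$, where $V_x=\sum_{j=1}^qx_j\nabla\psi_j$ and $\Lip(V_x)\le|x|/2$.

\medskip
Segments through $0$ are then mapped to geodesics. For the local model we describe smoothness through particle trajectories. Multi-indices are denoted by $\beta$.

\begin{defi}[Potential flow]
Let $s\ge1$, $L\ge1$, $R\ge0$, and let $k$ be the largest integer smaller than $s$. A potential flow of order $s$ consists of random vectors $Y_x\in\R^d$, $|x|\le1$, and a polynomial $P_x=\sum_{|\beta|\le k}x^\beta A_\beta$ with square integrable random coefficients and $A_0=Y_0$, such that for $|x|\le1$ and $t\in[0,1]$,
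\[
\partial_tY_{tx}=\nabla\psi_{x,t}(Y_{tx}),\qquad \|\partial_t(Y_{tx}-P_{tx})\|\le R|x|^s .
\]
Here $\nabla\psi_{x,t}(y)$ is nonrandom, continuous in $(t,y)$ and $L|x|$-Lipschitz in $y$.
\end{defi}

\noindent (FL) $\mu_x$ is the law of $Y_x$ for a potential flow of order $s$ with constants $L,R$.

\medskip
Note that $\|Y_x-P_x\|\le R|x|^s$. Gradient fields are the tangent vectors of $\mathcal W_2$ \citep{ags}, and the Lipschitz condition is that of the regular curves of \citet{gigli}. For integer $s$, Taylor's formula along rays gives (FL) if $\partial_{x_j}\mu_x+\mathrm{div}(\mu_x\nabla\psi_j(x,\cdot))=0$ for $j\le q$, where the fields $\nabla\psi_j$ are bounded, with bounded derivatives in $(x,y)$ up to order $\max(1,s-1)$. The measures may be discrete or singular.

Condition (LM) implies (FL) for every $s>1$, with $L=1$ and $R=0$. Indeed, take $Y_x=P_x=Y_0+V_x(Y_0)$. The velocity $V_x\circ(\id+tV_x)^{-1}=\{\id-(\id+tV_x)^{-1}\}/t$ is $|x|$-Lipschitz. It is a gradient because the inverse of the gradient of a strongly convex function is a gradient.

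The last condition is needed only for the study of (\ref{wb}). For $\alpha\ge0$ let $C^\alpha$ be the usual H\"older space, with the supremum norm when $\alpha=0$.

\medskip
\noindent (SD) $\mu_0$ has a density $f_0$ on a bounded open set $\Omega$ with $C^\infty$ boundary, $f_0\ge1/B$ and $\|f_0\|_{C^\alpha(\bar\Omega)}\le B$. The map $T$ is independent of $X$, and $A_\beta=c_\beta(Y_0)$ for $\beta\neq0$. The maps $c_\beta$ and $T-\id$ have norm at most $B$ in $C^{\lceil\alpha\rceil+1}(\R^d)$.

\section{Convergence of Weighted Barycenter Estimates}

For $\Lambda\ge1$ let
\[
\SL=\Big\{w\in\R^n:\ \sum_iw_i=1,\ \sum_i|w_i|\le\Lambda\Big\}.
\]
This set contains all nonnegative weights. Under (DE), for suitable $\Lambda$ and with probability tending to one, it contains the global linear weights and the usual local polynomial weights. The bounds below hold for every choice of minimizer in (\ref{wb}). The lower bounds also hold if one minimizes over absolutely continuous measures on $[0,1]^d$, as in \citet{fm}. In Theorems \ref{t1} and \ref{t2} we fix $d\ge2$, $q\ge1$, $\Lambda\ge1$ and a design satisfying (DE).

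\begin{thm}[Saturation of weighted barycenters]\label{t1}
Let $\alpha\ge0$ and $r=1+\alpha$. There are $c>0$ and laws $\PP_n$ of $(X,\nu)$, with responses supported in $[0,1]^d$, that have the following properties. They satisfy (LM), (ER) and (SD) with $\kappa=1/2$, $\sigma=1$ and $B,\Omega$ independent of $n$. The map $x\mapsto\mu_x$ sends every segment to a geodesic, and $\Lip(T-\id)\le1/(200\Lambda)$. With probability tending to one over the predictors,
\begin{equation}\label{low}
\inf_{w\in\SL}\PP_n\big(W_2^2(\hat\mu_w,\mu_0)\ge c\,n^{-2r/(2r+q)}\ \big|\ X_1,\dots,X_n\big)\ge\tfrac14 .
\end{equation}
\end{thm}

The weights may depend on the predictors, on independent data and on the true law, so no choice of kernel, bandwidth or polynomial degree helps. For $q=1$ and bounded densities the bound is $n^{-2/3}$, and the rate $n^{-4/5}$ is out of reach for every $\alpha<1$. Fixing the law, or letting the weights use the responses, does not in general restore the parametric rate.

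\begin{thm}[A fixed law, and weights that use the responses]\label{t2}
In both statements the laws satisfy (LM) and (ER) with $\kappa=1/2$, $\sigma=1$, and the responses have uniformly bounded densities on $[0,1]^d$.

(a) For every $\gamma>0$ there is one law, not depending on $n$, for which (\ref{low}) holds with probability tending to one, with the threshold replaced by $n^{-2/(2+q)-\gamma}$.

(b) There are $c>0$ and laws $\PP_n$ such that, with probability tending to one,
\[
\inf_{w\in\SL}W_2^2(\hat\mu_w,\mu_0)\ge c\,n^{-(2+4/d)/(2+q)}(\log n)^{-4/d}.
\]
\end{thm}

In (b) the infimum is taken after all data are seen, so it covers weights learned in any way. The exponent is smaller than one exactly when $qd>4$. The next result matches Theorem \ref{t1}.

\begin{thm}[Convergence rate of local polynomial weights]\label{t3}
Assume (DE), (ER), (FL) and (SD), where $\alpha>0$ is not an integer. Let $r=\min(s,1+\alpha)$ and $h=n^{-1/(2r+q)}$. Let $w$ be a function of the predictors such that, with probability tending to one, $w\in\SL$ and
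\begin{equation}\label{lp}
w_i=0\ \text{ if }|X_i|>h,\qquad \sum_iw_iX_i^\beta=0\ \text{ for }1\le|\beta|<r,\qquad \sum_iw_i^2\le\frac{\Lambda}{nh^q}.
\end{equation}
If $\Lip(T-\id)\le1/(200\Lambda)$ almost surely, then $W_2^2(\hat\mu_w,\mu_0)=O_p(n^{-2r/(2r+q)})$, uniformly over laws with the same design, constants and $\Omega$.
\end{thm}

Local polynomial weights of degree $\lceil r\rceil-1$ with the uniform kernel satisfy (\ref{lp}); see Section \ref{pf4}. For $q=1$, $s=2$ and $\alpha>1$, Theorem \ref{t3} gives the rate $n^{-4/5}$ of \citet{fm} for small smooth errors without admissibility. The exponent $r$ cannot be improved, by Theorem \ref{t1} if $1+\alpha\le s$ and by the proof of Theorem \ref{t4}(c) if $s<1+\alpha$ and $R>0$.

\section{Convergence of Flow Estimates}

Let $I=\{i:|X_i|\le h\}$ and $m=|I|$. Among all potential flows of order $s$ with constants $L,R$, choose one that minimizes
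\begin{equation}\label{est}
\frac1m\sum_{i\in I}W_2^2(\mathrm{Law}(P_{X_i}),\nu_i)
\end{equation}
to within $1/n$. Denote its polynomial by $\hat P$ and put $\tilde\mu_x=\mathrm{Law}(\hat P_x)$. The search may be restricted to any subclass that contains the true flow. Under (LM), for example, it is enough to minimize over $\mu_0$ and $\psi_1,\dots,\psi_q$.

Fitting geodesics by least squares is a known alternative to Fr\'echet regression \citep{fletcher,schotz22}, and \citet{krg} fit laws of random lines in $\mathcal W_2$. The restriction to potential flows is what gives the following inequality, which holds at every order and for arbitrary measures. Write $z(x)=((x/h)^\beta)_{|\beta|\le k}$.

\begin{prop}[Marginals control trajectories]\label{p1}
Let $x_1,\dots,x_m$ satisfy $|x_i|\le h$, and let the smallest eigenvalue of $m^{-1}\sum_iz(x_i)z(x_i)^\top$ be at least $g_0>0$. Realize two potential flows $(Y,P)$ and $(Y',P')$ of order $s$ with constants $L,R$ on one probability space so that $(Y_0,Y_0')$ is an optimal coupling. Let $\mu_x,\mu'_x$ be the laws of $Y_x,Y'_x$. There are $h_0,C>0$, depending only on $q,k,L,g_0$, such that for $h\le h_0$,
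\[
\sum_{|\beta|\le k}h^{2|\beta|}\|A'_\beta-A_\beta\|^2\le\frac Cm\sum_{i=1}^mW_2^2(\mu_{x_i},\mu'_{x_i})+CR^2h^{2s}.
\]
\end{prop}

\begin{thm}[Optimal rates]\label{t4}
Let $d,q\ge1$ and assume (DE) and (ER). The bounds in (a) and (b) are uniform over laws with the same design and constants.

(a) Under (FL), with $h=n^{-1/(2s+q)}$,
\[
\sup_{|x|\le h}W_2^2(\tilde\mu_x,\mu_x)=O_p(n^{-2s/(2s+q)}).
\]

(b) Under (LM), with $s=2$, $L=1$, $R=0$ and a sufficiently small fixed $h$,
\[
\sup_{|x|\le1}W_2^2(\tilde\mu_x,\mu_x)=O_p(n^{-1}).
\]

(c) Let $R>0$. There is $c>0$ such that every estimate of $\mu_0$ has squared error at least $c\,n^{-2s/(2s+q)}$, with probability at least $1/4$, under some law satisfying (ER) and (FL). The same holds for (LM) with $c/n$.
\end{thm}

Part (b) includes extrapolation, since the predictors may occupy a small part of the unit ball. For $s=1$ the estimate is the ordinary barycenter of the $\nu_i$, $i\in I$. A flow with bounded speed, $\|\partial_tY_{tx}\|\le C|x|$, is a flow of order one. Hence local constant weights attain $n^{-2/(2+q)}$ for all such flows, and Theorem \ref{t1} is also sharp at $\alpha=0$.

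\section{Proofs and Auxiliary Results}

\subsection{Linearization of signed barycenters}

\begin{lma}\label{lin}
Let $w\in\SL$ and $\mu\in\mathcal W_2$. Let $v_i=\nabla\chi_i$ be $\eta$-Lipschitz with $\Lambda\eta\le1/100$, and suppose $W_2(\nu_i,(\id+v_i)_\#\mu)\le\delta$ whenever $w_i\ne0$. Put $\bar v=\sum_iw_iv_i$, $V=\|\bar v\|_{L^2(\mu)}$, $\rho^*=(\id+\bar v)_\#\mu$ and $F=\sum_iw_iW_2^2(\cdot,\nu_i)$. If $F(\rho)\le F(\rho^*)$, then
\[
\tfrac23V-15\Lambda\delta\le W_2(\rho,\mu)\le\tfrac32V+23\Lambda\delta .
\]
\end{lma}

\begin{proof}
Discard the indices with $w_i=0$. The map $\id+v_i$ is a bijection with 2-Lipschitz inverse. Thus $\nu_i=(\id+v_i)_\#\mu^i$ with $W_2(\mu^i,\mu)\le2\delta$. By Taylor's formula,
\[
|y'-y-v_i(y)|^2=|y'-y|^2-2\chi_i(y')+2\chi_i(y)+|v_i(y)|^2
\]
up to an error of at most $\eta|y'-y|^2$. Integrate and minimize over couplings of $\mu^i$ and an arbitrary $\rho$. With $D=W_2(\rho,\mu)$ we have $|W_2^2(\rho,\mu^i)-D^2|\le4\delta(D+\delta)$. Summing over $i$, we obtain a number $F_0$, independent of $\rho$, such that
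\[
\Big|F(\rho)-F_0-D^2+2\int\bar\chi\,d(\rho-\mu)\Big|\le\Lambda\{\eta D^2+5\delta(D+\delta)\},\qquad\bar\chi=\sum_iw_i\chi_i .
\]
Taylor's formula along an optimal coupling gives $2\int\bar\chi\,d(\rho-\mu)\le2VD+\Lambda\eta D^2$. For $\rho^*$ we have $W_2(\rho^*,\mu)\le V$ and $2\int\bar\chi\,d(\rho^*-\mu)\ge2V^2-\Lambda\eta V^2$. Therefore $F(\rho)\le F(\rho^*)$ implies
\[
(D-V)^2\le\tfrac1{50}(D^2+V^2)+5\Lambda\delta(D+V)+10\Lambda\delta^2\le\tfrac1{25}(D+V)^2+323\Lambda^2\delta^2 .
\]
So $|D-V|\le(D+V)/5+18\Lambda\delta$, which gives both bounds.
\end{proof}

\subsection{A family of test laws}\label{test}

In this subsection $c,C$ depend only on $d$ and $\alpha$, and $\eps>0$ is small. Let $\lambda$ be the uniform law on the open unit ball $\BB$. Let $(\varrho,\theta)$ be the polar coordinates of $(y_1,y_2)$ and $\mathcal R_\omega$ the rotation through $\omega$ in this plane. Fix a nonzero $b\in C_c^\infty(\BB\setminus\{\varrho=0\})$ that does not depend on $\theta$. For an integer $N\ge3$ put
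\[
a=N^{-1-\alpha},\qquad U_\omega=\eps N^{-2-\alpha}\,b\,\cos(N(\theta-\omega)),\qquad\lambda_\omega=(\id+\nabla U_\omega)_\#\lambda .
\]
Then $\|\nabla U_\omega\|_\infty\le C\eps a$ and $\|\nabla U_\omega\|_{C^{1+\alpha}}\le C\eps$. So $\id+\nabla U_\omega$ is a diffeomorphism of $\BB$, and the density of $\lambda_\omega$ is bounded below and bounded in $C^\alpha(\bar\BB)$, uniformly in $N$ and $\omega$. Since $U_\omega=U_0\circ\mathcal R_{-\omega}$, we have $\lambda_\omega=(\mathcal R_\omega)_\#\lambda_0$.

Fix $\vartheta\in C_c^\infty(3\BB)$ equal to one on $2\BB$. For $|t|\le1$, $|\xi|\le1$ and $\zeta=\pm1$, define a regression map and an error map,
\[
\Phi^t=\id+\eps t\,\nabla\{\vartheta\cdot(y_1^2-y_2^2)/2\},\qquad T^{\xi,\zeta}=\id+\eps\nabla\{\vartheta\cdot(\xi y_1y_2+\zeta y_1)\},
\]
and put $\omega=\arctan(\eps^2t\xi)$.

\begin{lma}\label{gad}
To each $(t,\xi,\zeta)$ one can assign $\chi\in C_c^\infty(3\BB)$ with $\Lip(\nabla\chi)\le C\eps$ and
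\begin{equation}\label{g1}
W_2\big((T^{\xi,\zeta}\circ\Phi^t)_\#\lambda_0,\ (\id+\nabla\chi)_\#\lambda_0\big)\le C\eps^2a,
\end{equation}
such that for any $n$ triples and any $w\in\SL$,
\begin{equation}\label{g2}
\Big\|\sum_iw_i\nabla\chi_i\Big\|_{L^2(\lambda_0)}\ge c\eps\Big\{\Big(\sum_iw_i\zeta_i\Big)^2+a^2\Big(1-\sum_iw_i\cos N\omega_i\Big)^2\Big\}^{1/2}-C\Lambda\eps^2a .
\end{equation}
\end{lma}

\begin{proof}
On $\BB$ the composition is $y\mapsto My+\eps\zeta e_1$. The matrix $M$ fixes the last $d-2$ coordinates, and on the first two it equals
\[
\begin{pmatrix}1&\eps\xi\\ \eps\xi&1\end{pmatrix}\begin{pmatrix}1+\eps t&0\\0&1-\eps t\end{pmatrix}
=\sqrt{1+\eps^4t^2\xi^2}\ \mathcal R_\omega+\eps\begin{pmatrix}t&\xi\\ \xi&-t\end{pmatrix}.
\]
The product of a symmetric trace-free $2\times2$ matrix and a rotation is symmetric. Hence $M=(\id+Q)\mathcal R_\omega$, where $Q$ is symmetric, acts on the first two coordinates and has norm at most $3\eps$. Define
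\[
\chi=\vartheta\cdot\{\eps\zeta y_1+\tfrac12\langle y,Qy\rangle\}+U_\omega-U_0 .
\]
Let $Z\sim\lambda$ and $Y=Z+\nabla U_0(Z)\sim\lambda_0$. Then
\begin{equation}\label{g3}
|\nabla\chi(Y)-\nabla\chi(Z)|\le C\eps^2a .
\end{equation}
The two measures in (\ref{g1}) are the laws of $(\id+Q)(Z+\nabla U_\omega(Z))+\eps\zeta e_1$ and $Y+\nabla\chi(Y)$. Both vectors lie within $C\eps^2a$ of $Z+QZ+\eps\zeta e_1+\nabla U_\omega(Z)$. This proves (\ref{g1}).

On $\BB$, the function $\sum_iw_i\chi_i$ is the sum of $\eps y_1\sum_iw_i\zeta_i$, a quadratic form in $(y_1,y_2)$, and
\[
\eps N^{-2-\alpha}\,b\,\Big\{\Big(\sum_iw_i\cos N\omega_i-1\Big)\cos N\theta+\Big(\sum_iw_i\sin N\omega_i\Big)\sin N\theta\Big\}.
\]
These three terms have angular frequencies in $\{1\}$, $\{0,2\}$ and $\{N\}$, so their gradients are orthogonal in $L^2(\lambda)$. Keeping the first gradient and the angular component of the third gives the main term of (\ref{g2}) as a lower bound in $L^2(\lambda)$. By (\ref{g3}), passing to $L^2(\lambda_0)$ costs at most $C\Lambda\eps^2a$.
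\end{proof}

We now assemble copies of this construction. Let $J=\lceil32\Lambda\rceil(q-1)+1$, and choose unit vectors $u_1,\dots,u_J\in\R^q$, any $q$ of which are linearly independent. For an integer $K\ge1$ place $JK$ disjoint closed balls of radius $3\ell$, $\ell=c(JK)^{-1/d}$, in $(0,1)^d$. Index them by $j\le J$, $l\le K$, and identify each with $3\bar\BB$ by a translation and a dilation. This multiplies displacements by $\ell$ and preserves their Lipschitz constants.

Let $\mu_0$ be the uniform mixture of the copies of $\lambda_0$. Obtain $\mu_x$ by applying $\Phi^t$ with $t=\langle u_j,x\rangle$ in ball $(j,l)$. Let the $i$th error map be $T^{\xi_{ijl},\zeta_{ijl}}$ in that ball. Here the $\xi_{ijl}$ are uniform on $[-1,1]$, the $\zeta_{ijl}$ are uniform on $\{\pm1\}$, and all are independent of each other and of the predictors. Outside the balls all maps are the identity.

For small $\eps$, (LM) and (ER) hold with $\kappa=1/2$ and $\sigma=1$, we have $\Lip(T-\id)\le1/(200\Lambda)$, and the response densities are uniformly bounded. If $K=1$, then (SD) holds uniformly in $N$. The Jacobians of $\Phi^t$ and $\Phi^{t'}$ at a given point commute, so $\Phi^{t'}\circ(\Phi^t)^{-1}$ has a symmetric positive definite Jacobian. The resulting map from $\mu_x$ to $\mu_{x'}$ is therefore optimal, and segments are sent to geodesics.

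Put
\[
\tau_i=\frac1{JK}\sum_{j,l}\cos N\omega_{ijl},\qquad\mathcal B(w)=1-\sum_iw_i\tau_i,\qquad\mathcal V(w)=\frac1{JK}\sum_{j,l}\Big(\sum_iw_i\zeta_{ijl}\Big)^2,
\]
where $\omega_{ijl}=\arctan(\eps^2\langle u_j,X_i\rangle\xi_{ijl})$. Apply Lemma \ref{lin} to the sums of the rescaled potentials of Lemma \ref{gad}, with $\eta=C\eps$ and $\delta=C\ell\eps^2a$. The competitor $\rho^*$ is absolutely continuous and supported in $[0,1]^d$, because $\id+\bar v$ is bi-Lipschitz and is the identity outside the balls. By (\ref{g2}) and the inequalities of Minkowski and Jensen,
\[
W_2(\hat\mu_w,\mu_0)\ge\ell\,\big[c\eps\{\mathcal V(w)+a^2\mathcal B(w)^2\}^{1/2}-C\Lambda\eps^2a\big].
\]
Fix $\eps$ small enough, depending only on $d,\alpha,\Lambda$. Then for all $w\in\SL$,
\begin{equation}\label{key}
\mathcal V(w)\ge a^2/16\ \text{ or }\ \mathcal B(w)\ge1/4\quad\Longrightarrow\quad W_2(\hat\mu_w,\mu_0)\ge c\,\eps\,\ell\,a .
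\end{equation}

It remains to bound the mean of $\tau_i$. For $0<p\le1$, integration by parts gives
\[
|\EE\cos(N\arctan(p\xi))|=\frac1p\Big|\int_0^{\arctan p}\cos(N\omega)\sec^2\omega\,d\omega\Big|\le\frac3{Np}.
\]
By the choice of the $u_j$ there is $c_*>0$ such that, for every $x\ne0$, at most $q-1$ indices satisfy $|\langle u_j,x\rangle|<c_*|x|$. Since $(q-1)/J\le1/(32\Lambda)$,
\begin{equation}\label{far}
|\EE(\tau_i\mid X_i)|\le\frac1{16\Lambda}\qquad\text{if }|X_i|>h_N:=\frac{96\Lambda}{\eps^2c_*N}.
\end{equation}

\subsection{Proof of Theorem \ref{t1}}

Take $K=1$. Let $I_N=\{i:|X_i|\le h_N\}$. By (DE), $\EE|I_N|\le C_1nN^{-q}$, with $C_1$ independent of $n,N,K$. Choose
\begin{equation}\label{N}
N=\big\lceil(8C_1n)^{1/(2r+q)}\big\rceil .
\end{equation}
Then $\EE|I_N|\le1/(8a^2)$. By Chebyshev's inequality, $|I_N|\le1/(4a^2)$ with probability at least $1-8a^2\to1$. On this event, writing $|w|$ for the Euclidean norm,
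\begin{equation}\label{near}
|w|<a\quad\Longrightarrow\quad\sum_{i\in I_N}|w_i|\le\tfrac12 .
\end{equation}
Condition on such predictors and fix $w\in\SL$.

Suppose $|w|\ge a$. The variable $\mathcal V(w)$ has mean $|w|^2$ and second moment at most $3|w|^4$. By the Paley--Zygmund inequality, $\mathcal V(w)\ge a^2/16$ with probability at least $(15/16)^2/3>1/4$.

Suppose $|w|<a$. By (\ref{far}) and (\ref{near}), $\sum_iw_i\tau_i$ has mean at most $9/16$, and its variance is at most $a^2$. So $\mathcal B(w)\ge1/4$ with probability at least $1-29a^2$, which exceeds $1/4$ for large $n$.

In both cases (\ref{key}) applies. Since $\ell$ is constant and $a^2=N^{-2r}\asymp n^{-2r/(2r+q)}$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{t2}}

(a) Choose $\alpha\in(0,1)$ so that $r=1+\alpha$ satisfies $2r/(2r+q)<2/(2+q)+\gamma$. For every integer $p\ge2$ take $J$ copies of the construction, one for each $u_j$, with frequency $2^p$ and scale $\ell_p=c_0p^{-2}$. For small $c_0$ all the balls fit disjointly in the cube. Give each copy the mass $c_1\ell_p^d$, where $c_1$ normalizes the total mass, and use independent errors in all copies. This defines one law with (LM), (ER) and bounded densities.

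We use the boundary regularity theorem of \citet{caff}. The Brenier potential between two densities that are $C^\alpha$ and bounded away from zero on smooth uniformly convex domains is $C^{2+\alpha'}$ up to the boundary for some $\alpha'>0$, with a bound that depends only on the bounds for these data. Apply it to $\lambda_0$ and $(T^{\xi,\zeta}\circ\Phi^t)_\#\lambda_0$, which live on a ball and a nearby ellipsoid. The optimal map is $\id+\nabla\chi^*$, where $\chi^*$ has mean zero and is bounded in $C^{2+\alpha'}(\bar\BB)$, uniformly in $N,t,\xi,\zeta$ and small $\eps$. Also $\|\nabla\chi^*\|_{L^2(\lambda_0)}\le C\eps$. By interpolation, $\chi^*\to0$ in $C^{2+\alpha'/2}(\bar\BB)$ as $\eps\to0$, uniformly in the other parameters. For small fixed $\eps$ we can thus extend $\chi^*$ to a function supported in $3\BB$ with $\Lip(\nabla\chi^*)\le1/(100\Lambda)$.

Given $n$, let $2^p$ be the smallest power of two that is at least (\ref{N}). In Lemma \ref{lin} use the potentials $\chi$ in the $J$ copies of frequency $2^p$, and the exact potentials $\chi^*$ in all other copies. The other copies contribute nothing to $\delta$ and a nonnegative amount to $V^2$. So (\ref{key}) holds with $N=2^p$ and with $\ell^2$ replaced by $Jc_1\ell_p^{d+2}\asymp(\log n)^{-2d-4}$. The proof of Theorem \ref{t1} now gives the threshold $c(\log n)^{-2d-4}n^{-2r/(2r+q)}$, which exceeds $n^{-2/(2+q)-\gamma}$ for large $n$.

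(b) Use Section \ref{test} with $\alpha=0$, with $N$ as in (\ref{N}), and with $K=\lceil N^2\log^2n\rceil$. Then $a=1/N$. The matrix deviation inequality \citep[Theorem 9.1.1]{versh} states that a $p\times n$ matrix $\mathsf Z$ of independent signs satisfies
\[
\EE\sup_{w\in S}\big||\mathsf Zw|-\sqrt p\,|w|\big|\le C\,\EE\sup_{w\in S}|\langle G,w\rangle|
\]
for every $S\subset\R^n$, where $G$ is standard normal. With $S=\SL$ and $p=JK$,
\[
\EE\sup_{w\in\SL}\big|\mathcal V(w)^{1/2}-|w|\big|\le C\Lambda\sqrt{(\log n)/K}=o(a).
\]
By Hoeffding's inequality and a union bound, $\max_i|\tau_i-\EE(\tau_i\mid X_i)|\le1/(16\Lambda)$ with probability tending to one. Hence, with probability tending to one, the following holds for all $w\in\SL$ at once. If $|w|\ge a$, then $\mathcal V(w)\ge a^2/4$. If $|w|<a$, then $\mathcal B(w)\ge1-1/2-1/8$, by (\ref{far}) and (\ref{near}). By (\ref{key}) the squared error is at least a constant times $\ell^2a^2\asymp N^{-2-4/d}(\log n)^{-4/d}$, and $N\asymp n^{1/(2+q)}$.\qed

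\subsection{Proof of Theorem \ref{t3}}

Write $1+\alpha=p+\gamma$ with an integer $p\ge1$ and $0<\gamma<1$. Fix a realization of $T$ and a unit vector $u\in\R^q$. For $0\le t\le h$ put $M_t(y)=T(y+\sum_{\beta\ne0}(tu)^\beta c_\beta(y))$. Then
\begin{equation}\label{rem}
W_2(T_\#\mu_{tu},(M_t)_\#\mu_0)\le2Rt^s .
\end{equation}
We rearrange $\mu_0$ so that $M_t$ becomes a gradient up to order $p+\gamma$. All constants are uniform in $T$ and $u$.

\emph{Expansion.} Let $V_j\in C^{p-j+\gamma}(\R^d)$, $j=1,\dots,p$, be vector fields to be chosen. Every solution of
\begin{equation}\label{ode}
\dot Z_t=\sum_{j=1}^pt^{j-1}V_j(Z_t)
\end{equation}
satisfies $Z_t=Z_0+\sum_{j\le p}t^ja_j(Z_0)+O(t^{p+\gamma})$, where, with all indices positive,
\[
ja_j=V_j+\sum_{l<j}\ \sum_{e\ge1}\frac1{e!}\sum_{i_1+\dots+i_e=j-l}D^eV_l[a_{i_1},\dots,a_{i_e}]\ \in C^{p-j+\gamma}.
\]
To see this, start from $Z_t-Z_0=O(t)$ and use induction on the order $p'\le p$. For $l\le p'$ expand $V_l(Z_t)$ about $Z_0$ to degree $p'-l$, with remainder $O(t^{p'-l+\gamma})$, and insert the expansion of order $p'-1$. This gives $\dot Z_t$ up to $O(t^{p'-1+\gamma})$, and integration completes the step.

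The derivatives of $(t,y)\mapsto M_t(y)$ of orders $1$ to $p+1$ are bounded. So another Taylor expansion yields
\begin{equation}\label{exp}
M_t(Z_t)=T(Z_0)+\sum_{j=1}^pt^j\big(j^{-1}DT\,V_j+b_j\big)(Z_0)+O(t^{p+\gamma}),
\end{equation}
where $b_j\in C^{p-j+\gamma}$ depends only on $M$ and $V_1,\dots,V_{j-1}$. If each $V_l$, $l<j$, is a homogeneous polynomial of degree $l$ in $u$, then $b_j$ is one of degree $j$.

\emph{Choice of the fields.} For $j=1,\dots,p$ in turn, let $\varphi_j\in H^1(\Omega)$ have mean zero on each component of $\Omega$ and solve
\begin{equation}\label{neu}
\int_\Omega\langle(DT)^{-1}(\nabla\varphi_j-b_j),\nabla\zeta\rangle f_0\,dy=0\qquad\text{for all }\zeta\in H^1(\Omega).
\end{equation}
The matrix $f_0(DT)^{-1}$ is symmetric, uniformly positive and bounded in $C^{p-1+\gamma}(\bar\Omega)$. We use the Schauder estimate for the conormal problem \citep{adn,lieb}: on a smooth bounded domain, if the coefficient matrix and the field $b_j$ lie in $C^{e+\gamma}(\bar\Omega)$ for an integer $e\ge0$, then $\|\varphi_j\|_{C^{e+1+\gamma}}\le C\|b_j\|_{C^{e+\gamma}}$. Take $e=p-j$ and put $V_j=j(DT)^{-1}(\nabla\varphi_j-b_j)$. Extend $V_j$ and $\varphi_j$ to $\R^d$ by bounded linear extension operators. Both are homogeneous polynomials of degree $j$ in $u$, since the operator in (\ref{neu}) does not depend on $u$. On $\Omega$ the coefficient of $t^j$ in (\ref{exp}) is now $\nabla\varphi_j$.

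By (\ref{neu}), the constant curve $\mu_0$ solves the continuity equation for the bounded field in (\ref{ode}). The superposition principle \citep[Theorem 8.2.1]{ags} then provides a random solution of (\ref{ode}) with $Z_t\sim\mu_0$ for every $t$. Thus (\ref{exp}) couples $(M_t)_\#\mu_0$ with $(T+\sum_jt^j\nabla\varphi_j)_\#\mu_0$ at distance $O(t^{1+\alpha})$.

\emph{Conclusion.} With $x=tu$, write $\sum_jt^j\varphi_j=\sum_{1\le|\beta|\le p}x^\beta\varphi_\beta$. The $\varphi_\beta$ depend on $T$ but not on $x$. For $|\beta|<p$ they have bounded Hessians. For $|\beta|=p$ replace $\varphi_\beta$ by its mollification at scale $h$. This changes its gradient by $O(h^\gamma)$ and makes its Hessian $O(h^{\gamma-1})$. For $|X_i|\le h$ put
\[
v_i=T_i-\id+\sum_{1\le|\beta|\le p}X_i^\beta\,\nabla\varphi_\beta[T_i].
\]
Then $\Lip(v_i)\le1/(200\Lambda)+O(h+h^\alpha)$. By (\ref{rem}), Lemma \ref{lin} applies for large $n$ with $\delta=O(h^r)$. Given the predictors, the $v_i$ are independent and uniformly bounded, with means $\sum_\beta X_i^\beta\,\EE\nabla\varphi_\beta[T]$. By (\ref{lp}) the terms with $|\beta|<r$ cancel in the mean of $\bar v$, and the others are $O(h^r)$. Therefore
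\[
\EE\big(\|\bar v\|^2_{L^2(\mu_0)}\mid X_1,\dots,X_n\big)\le C\{h^{2r}+(nh^q)^{-1}\},
\]
and Lemma \ref{lin} completes the proof.\qed

\subsection{Proof of Proposition \ref{p1}}

\begin{lma}[Optimal couplings stay nearly optimal]\label{flow}
There are absolute constants $\eta_0,C>0$ with the following property. Let $\nabla\psi_t$ and $\nabla\psi'_t$, $t\in[0,1]$, be continuous in $(t,y)$ and $\eta$-Lipschitz in $y$, with $\eta\le\eta_0$. Let $\dot Y_t=\nabla\psi_t(Y_t)$ and $\dot Y'_t=\nabla\psi'_t(Y'_t)$, where $(Y_0,Y'_0)$ is an optimal coupling of two measures in $\mathcal W_2$. Then $D_t=Y'_t-Y_t$ satisfies
\[
\|D_1\|^2\le W_2^2(\mathrm{Law}(Y_1),\mathrm{Law}(Y'_1))+C\eta\Big(\|D_0\|+\int_0^1\|\dot D_t\|\,dt\Big)^2 .
\]
\end{lma}

\begin{proof}
Let $\Phi_t,\Phi'_t$ be the flow maps, and let $f_t=\psi'_t-\psi_t$, normalized by $f_t(0)=0$. Define
\[
G(y)=\int_0^1f_t(\Phi_ty)\,dt,\qquad V(y)=\int_0^1\nabla f_t(\Phi_ty)\,dt,\qquad H(y)=\int_0^1|\nabla f_t(\Phi_ty)|\,dt .
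\]
The functions $G$, $|V|^2$ and $H^2$ grow at most quadratically. For any $y,y'$, the difference $d_t=\Phi'_ty'-\Phi_ty$ satisfies
\begin{equation}\label{dd}
|\dot d_t-\nabla f_t(\Phi_ty)|\le\eta|d_t| .
\end{equation}
For $\eta\le1$, Gronwall's inequality gives
\[
d_1=y'-y+V(y)+O\big(\eta\{|y'-y|+H(y)\}\big),\qquad\Phi_ty'-\Phi_ty=y'-y+O(\eta|y'-y|).
\]
Since $\nabla f_t$ is $2\eta$-Lipschitz, the second relation gives
\[
G(y')-G(y)=\langle V(y),y'-y\rangle+O\big(\eta\{|y'-y|^2+H(y)^2\}\big).
\]
Squaring the first relation, we conclude that
\[
|\Phi'_1y'-\Phi_1y|^2=|y'-y|^2+\big[2G(y')-2G(y)+|V(y)|^2\big]+O\big(\eta\{|y'-y|^2+H(y)^2\}\big).
\]
The square bracket has the same integral $K$ under every coupling of the initial laws. Every coupling of the final laws comes from one of the initial laws, because the flow maps are homeomorphisms. If $C\eta\le1$, it follows that
\begin{align*}
W_2^2(\mathrm{Law}(Y_1),\mathrm{Law}(Y'_1))&\ge(1-C\eta)\|D_0\|^2+K-C\eta\|H(Y_0)\|^2,\\
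\|D_1\|^2&\le(1+C\eta)\|D_0\|^2+K+C\eta\|H(Y_0)\|^2 .
\end{align*}
Subtract, and note that $H(Y_0)\le|D_0|+2\int_0^1|\dot D_t|\,dt$ by (\ref{dd}).
\end{proof}

To prove the proposition, denote its left side by $\Gamma^2$ and let $D_x=Y'_x-Y_x$. For $|x|\le h$ we have $\|D_0\|\le\Gamma$ and $\|\partial_tD_{tx}\|\le C\Gamma+2Rh^s$. Lemma \ref{flow}, applied along the ray to $x$ with $\eta=Lh$, gives
\[
\|D_x\|^2\le W_2^2(\mu_x,\mu'_x)+CLh(\Gamma^2+R^2h^{2s}).
\]
The eigenvalue condition gives
\[
g_0\Gamma^2\le\frac1m\sum_i\|P'_{x_i}-P_{x_i}\|^2\le\frac2m\sum_i\|D_{x_i}\|^2+8R^2h^{2s}.
\]
Combine the two bounds. For $h\le h_0$ the term $2CLh\Gamma^2$ is at most $g_0\Gamma^2/2$ and can be moved to the left.\qed

\subsection{Proof of Theorem \ref{t4}}\label{pf4}

\emph{The design.} Let $U$ be the convex set in (DE). Since $hU\subset U\cap\{|x|\le h\}$ for $0<h\le1$, the mean of $(nh^q)^{-1}\sum_{i\in I}z(X_i)z(X_i)^\top$ has eigenvalues bounded above and away from zero, uniformly in $h$. The entries of this matrix have variance $O(1/(nh^q))$, and its first entry is $m/(nh^q)$. If $nh^q\to\infty$, then with probability tending to one $m\asymp nh^q$ and the Gram matrix $\Sigma=m^{-1}\sum_{i\in I}z(X_i)z(X_i)^\top$ has smallest eigenvalue at least a fixed $g_0$. The local polynomial weights, which are the first entries of $m^{-1}\Sigma^{-1}z(X_i)$, are then $O(1/m)$, and this also verifies (\ref{lp}). From now on we condition on such predictors.

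\emph{The basic inequality.} Normalize $\phi_i(0)=0$ and put $g_i(y)=|y|^2/2-\phi_i(y)$. The $g_i$ are independent, centered and $\sigma$-Lipschitz, and $\nabla g_i=\id-T_i$. Strong convexity gives
\[
|y'-T_iy|^2-|y-T_iy|^2\ge2g_i(y')-2g_i(y)+\kappa|y'-y|^2 .
\]
Put $e_i=\int|y-T_iy|^2d\mu_{X_i}=W_2^2(\mu_{X_i},\nu_i)$. As $T_i$ is a homeomorphism, for every $\rho\in\mathcal W_2$,
\begin{equation}\label{var}
W_2^2(\rho,\nu_i)\ge e_i+2\int g_i\,d(\rho-\mu_{X_i})+\kappa W_2^2(\rho,\mu_{X_i}).
\end{equation}
This is the argument behind the variance inequality of \citet{cmrs}.

Let $(Y,P)$ be the true flow and $(\hat Y,\hat P)$ the fitted one. Glue them along an optimal coupling of their initial laws. Write $Y_i,P_i,\hat P_i$ for the values at $X_i$, and put $\hat\theta=(h^{|\beta|}(\hat A_\beta-A_\beta))_{|\beta|\le k}$. Coupling $P_i$ with $T_iY_i$ gives
\[
W_2^2(\mathrm{Law}(P_i),\nu_i)\le e_i+2E\langle\nabla g_i(Y_i),P_i-Y_i\rangle+R^2h^{2s}.
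\]
Compare this with (\ref{var}) for $\rho=\tilde\mu_{X_i}$, and use that the fitted flow nearly minimizes (\ref{est}). We obtain
\[
\frac\kappa m\sum_{i\in I}W_2^2(\tilde\mu_{X_i},\mu_{X_i})\le E\,Z(\hat\theta)+\Xi+R^2h^{2s}+\frac1n,
\]
where
\begin{align*}
Z(\theta)&=\frac2m\sum_{i\in I}\Big\{g_i(P_i)-g_i\Big(P_i+\sum_\beta(X_i/h)^\beta\theta_\beta\Big)\Big\},\\
\Xi&=\frac2m\sum_{i\in I}E\big\{\langle\nabla g_i(Y_i),P_i-Y_i\rangle-g_i(P_i)+g_i(Y_i)\big\}.
\end{align*}
The law of $\hat Y_{X_i}$ is within $Rh^s$ of $\tilde\mu_{X_i}$. So Proposition \ref{p1} bounds the left side below by $2c\,E|\hat\theta|^2-CR^2h^{2s}$, for some $c>0$. Consequently
\begin{equation}\label{basic}
c\,E|\hat\theta|^2\le E\sup_\theta\{Z(\theta)-c|\theta|^2\}+\Xi+CR^2h^{2s}+\frac1n .
\end{equation}
The right side does not involve the fitted flow, and $\EE\,\Xi=0$.

\emph{A finite-dimensional supremum.} Fix the values of the true coefficients $A_\beta$. Then $Z$ is a centered process on a Euclidean space of fixed dimension, and $Z(0)=0$. By Hoeffding's inequality its increments are sub-Gaussian with scale $C|\theta-\theta'|/\sqrt m$. Let $S(t)=\sup_{|\theta|\le t}|Z(\theta)|$. Dudley's tail bound \citep[Theorem 8.1.6]{versh} gives $\PP(S(t)>C(1+u)t/\sqrt m)\le2e^{-u^2}$ for $u\ge0$, and hence $\EE S(t)^4\le Ct^4/m^2$. With $t_j=2^j/\sqrt m$,
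\[
\sup_\theta\{Z(\theta)-c|\theta|^2\}\le S(t_0)+\sum_{j\ge1}\{S(t_j)-ct_j^2/4\}_+\le S(t_0)+\sum_{j\ge1}\frac{S(t_j)^4}{(ct_j^2/4)^3}.
\]
The mean of the last expression is at most $C/m$, uniformly in the $A_\beta$. By Fubini's theorem the right side of (\ref{basic}), which is nonnegative, has mean at most $C(R^2h^{2s}+1/m)$. Thus
\[
E|\hat\theta|^2=O_p\big(R^2h^{2s}+(nh^q)^{-1}\big).
\]
Parts (a) and (b) follow from
\[
W_2(\tilde\mu_x,\mu_x)\le\|\hat P_x-Y_x\|\le C\max(1,|x|/h)^k\,(E|\hat\theta|^2)^{1/2}+R|x|^s .
\]

\emph{The lower bound.} This is the classical two-point argument \citep[cf.][]{stone}. Let $\mu_x$ be the uniform law on a ball, translated by $f(x)e_1$. Let $T=\id+\sigma\zeta e_1$, where $\zeta$ has density $\cos^2(\pi t/2)$ on $[-1,1]$ and is independent of $X$. Compare $f=0$ with $f(x)=c_0h^s\varphi(x/h)$, where $h=n^{-1/(2s+q)}$, and $\varphi$ is smooth, supported in the unit ball and equal to one for $|x|\le1/2$. For small $c_0$ we have $|\partial_tf(tx)|\le R|x|^s$, so (FL) holds with a constant polynomial.

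The square root of the density of $\zeta$ lies in $H^1(\R)$. The squared Hellinger distance between the two sample laws is therefore at most $Cn\,\EE f(X)^2\le Cc_0^2$. For small $c_0$ their total variation distance is at most $1/2$, while the two targets are at distance $f(0)$. Every estimate thus has error at least $f(0)/2$ with probability at least $1/4$ under one of the two laws. For (LM) take $f\equiv c_0n^{-1/2}$. These laws also satisfy (SD) for every $\alpha$, with $\Omega$ fixed up to translation.\qed

\section{Concluding Remarks}

For real responses, local polynomial regression can be described either as a weighted average or as a least squares fit. For multivariate distributions the two descriptions lead to estimates with different rates. Under the conditions above, the weighted average is limited by the smoothness of the response densities. The least squares fit over potential flows attains the Euclidean rates for arbitrary measures.

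Several questions remain. The criterion (\ref{est}) is infinite-dimensional and uses $s$, $L$ and $R$, and we have not addressed its computation or adaptation to these constants. Theorem \ref{t3} is restricted to small errors and noninteger $\alpha$, and the exponent in Theorem \ref{t2}(b) is not claimed to be sharp. Finally, all results assume that the response distributions are fully observed.

\end{document}
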